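# The exact price of linear filtering in minimax deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution of an unknown signal is observed in Gaussian noise, and another convolution of it is estimated under quadratic loss on a long interval. The mean $p$th power of the signal is bounded, $2\le p\le\infty$. For scalar signals and $p=2$, linear filters are known to be asymptotically minimax. We prove that for scalar signals the supremum, over all kernels, of the ratio of the linear to the unrestricted asymptotic minimax risk equals $(E|\gamma|^p)^{2/p}$, where $\gamma$ is standard normal. Under an amplitude constraint it is infinite. For vector signals whose mean square is measured in an arbitrary norm, with discrete-time observations through any finite number of channels, the supremum is the squared Gaussian type 2 constant of the norm. We also prove a non-asymptotic criterion. On the unit ball of a Banach space, linear estimators are minimax up to one constant factor, in all Gaussian linear inverse problems with squared Hilbert-norm loss, if and only if the space has type 2.

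## 1. Introduction

Suppose that a function $x$ is seen through the process $a*x+\varepsilon\xi$, where $\xi$ is Gaussian white noise on the line, and that we wish to estimate $u=h*x$. Following Ermakov [1], we assume that $x=b*z$, where $z$ has bounded power. With $g=a*b/\varepsilon$ and $f=h*b$ the model becomes

$$y=g*z+\xi,\qquad u=f*z. \tag{1.1}$$

We allow several channels. The signal $z$ takes values in $R^m$, and $g,f$ are real matrix kernels with $m$ columns and finitely many rows. Besides the continuous scheme (1.1) we consider the discrete scheme

$$y_i=(g*z)(i\Delta)+\xi_i,\qquad i=0,\pm1,\ldots, \tag{1.2}$$

where the $\xi_i$ are independent standard Gaussian vectors.

Let $X$ be $R^m$ with a norm $|\cdot|_X$, and let $2\le p\le\infty$. The *a priori* information is

$$z\in Q_T=\Big\{z:\ \operatorname{supp}z\subseteq[-T,T],\ \ \frac1{2T}\int|z(t)|_X^p\,dt\le1\Big\}. \tag{1.3}$$

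For $p=\infty$ the constraint is $|z(t)|_X\le1$. In the discrete scheme $T$ is a multiple of $\Delta$. Euclidean and Hilbert norms are written $\|\cdot\|$. The minimax risk is

$$R(T)=\inf_{\hat u}\sup_{z\in Q_T}\frac1{2T}\,E_z\int_{-T}^T\|\hat u(t)-u(t)\|^2\,dt .$$

Let $R_L(T)$ be the same infimum over linear estimators, which need not be time invariant. Put

$$\Psi=\limsup_{T\to\infty}R(T),\qquad \Psi_L=\limsup_{T\to\infty}R_L(T).$$

For $m=1$ and $p=2$, Ermakov proved that $\Psi_L=\Psi$ in the continuous scheme, under mild conditions on $a$, $b$ and $h$. This is a form of Pinsker's theorem [2]. Since the kernels are almost arbitrary, the optimality of linear filters must be a property of the constraint. We identify this property and compute what linear filters can lose without it.

In the sequence model with diagonal operators, Donoho, Liu and MacGibbon [3] showed that linear estimators lose at most a factor $1.25$ on $\ell_p$-bodies, for all $2\le p\le\infty$. The same factor bounds the loss of affine estimators of one linear functional on a convex set [4]. These results do not apply here, because (1.3) is separable in time while the operators are diagonal in frequency. We shall see that the factor $1.25$ fails.

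For arbitrary operators, a constant factor is known on ellipsoids [5]. Juditsky and Nemirovski [6, 7] obtained logarithmic factors on ellitopes and spectratopes, which include finite-dimensional $\ell_p$-balls with $p\ge2$. Neykov [8] used type 2 as a hypothesis in constructing polynomial-time estimators that are minimax up to logarithms. Without noise, Maurey's extension theorem [9] shows that type 2 suffices for the near-optimality of linear recovery. As far as we know, its converse has been proved only under additional assumptions on the space [10].

Our bound on $\Psi_L/\Psi$ comes from Gaussian *a priori* measures, as in [1, 2]. The main point is that the resulting constant is exact. We choose kernels that leave uncertain only many weak, nearly independent oscillations. By the central limit theorem, a sum of such oscillations uses as much of the budget (1.3) as a Gaussian variable does. We construct a nonlinear estimator that exploits this. A linear estimator cannot, because its average risk depends only on second moments, and these do not distinguish the sum from one strong oscillation chosen at random.

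## 2. Main results

We make the following assumptions.

(i) The map $z\mapsto f*z$ is bounded in $L_2$.

(ii) The map from $z$ to the noiseless observation is bounded from $L_2$ to $L_2$ in (1.1), or from $L_2$ to $\ell_2$ in (1.2).

For a random vector $Z$ in $X$, or a function on $(0,1)$, put $[Z]_p=(E|Z|_X^p)^{1/p}$, with the essential supremum for $p=\infty$. Let $\gamma_Z$ be the centred Gaussian vector with the covariance of $Z$. Define

$$\tau_p(X)=\sup_Z\frac{[\gamma_Z]_p}{[Z]_p}, \tag{2.1}$$

where $Z\ne0$ is symmetric and takes finitely many values. Then $\tau_p\ge1$ and $\tau_\infty=\infty$.

Definition (2.1) makes sense in any Banach space. The number $\tau_2(X)$ is the Gaussian type 2 constant, that is, the least $\tau$ such that

$$E\Big|\sum\theta_ix_i\Big|_X^2\le\tau^2\sum|x_i|_X^2$$

for all finite families $x_i\in X$ and independent standard normal $\theta_i$. The space has *type 2* if $\tau_2(X)<\infty$.

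*Theorem 1.* Assume (i), (ii) and $2\le p<\infty$. In both schemes, for every $T_0$,

$$R_L(T_0)\le\tau_p(X)^2\liminf_{T\to\infty}R(T).$$

In particular, $\Psi_L\le\tau_p(X)^2\,\Psi$.

*Theorem 2.* Let $2\le p\le\infty$ and $0<\lambda<\tau_p(X)^2$. There are kernels satisfying (i), (ii) and

$$\liminf_{T\to\infty}R_L(T)>\lambda\limsup_{T\to\infty}R(T) \tag{2.2}$$

in each of the following settings.

(a) The scheme is continuous and $m=1$. The kernels $g,f$ can be taken to be scalar Schwartz functions, with the Fourier transform of $g$ positive everywhere.

(b) The scheme is discrete, and $X$ and $\Delta$ are arbitrary. The matrix kernels can be taken to be bounded and compactly supported.

Thus in both settings the worst ratio $\Psi_L/\Psi$ is exactly $\tau_p(X)^2$.

*Corollary.* Let $2\le p\le\infty$. The equality $\Psi_L=\Psi$ holds in both schemes for all kernels satisfying (i) and (ii) if and only if $p=2$ and $|\cdot|_X$ comes from an inner product.

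The next theorem uses neither convolution structure nor a limit in $T$. Let $X$ be any real Banach space, and let $A,H$ be bounded operators from $X$ to separable Hilbert spaces. We observe $y=Az+\xi$, with $\xi$ white noise, and put

$$\mathcal R=\inf_{\hat u}\sup_{|z|_X\le1}E_z\|\hat u-Hz\|^2. \tag{2.3}$$

Let $\mathcal R_L$ be the infimum over linear estimators $\hat u=Ky$, with $K$ a Hilbert–Schmidt operator. Let $\Lambda(X)\le\infty$ be the least constant such that $\mathcal R_L\le\Lambda(X)\mathcal R$ for all $A$ and $H$.

*Theorem 3.* The constant $\Lambda(X)$ is finite if and only if $X$ has type 2. More precisely:

(a) $\Lambda(X)\le3(\tau_2(X)+2)^2$.

(b) If $\Lambda(X)<\infty$, then $\tau_2(X)$ is bounded by a finite number that depends only on $\Lambda(X)$.

(c) If $\dim X=n$, then $\Lambda(X)\ge c_0\,\tau_2(X)^2/\ln^4(n+1)$, with an absolute constant $c_0>0$.

*Remark.* In the continuous scheme, stationary noise with an almost everywhere non-singular spectral density reduces to white noise by whitening. For scalar kernels, (ii) then becomes the condition of [1] that the signal-to-noise spectrum be bounded.

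*Remark.* In theorem 2(a) the smoothness class may be fixed in advance. If $b$ has Fourier transform $(1+\omega^2)^{-s/2}$, every pair of Schwartz functions $g,f$ arises from Schwartz functions $a,h$.

*Example 1.* Let $m=1$. Since $[Z]_2\le[Z]_p$, with equality for a random sign,

$$\tau_p^2=(E|\gamma|^p)^{2/p}=2\left(\frac{\Gamma((p+1)/2)}{\sqrt\pi}\right)^{2/p}.$$

This equals $1$ for $p=2$ and $\sqrt3$ for $p=4$, and is asymptotic to $p/e$. Under the constraint $|z(t)|\le1$, linear filters can lose an arbitrarily large factor.

*Example 2.* Let $p=2$ and $X=\ell_1^m$. Then $\tau_2^2=1+2(m-1)/\pi$. Indeed, if $[Z]_2=1$, the covariance $C$ of $Z$ satisfies $\sum|C_{ij}|\le1$. By convexity in the correlation, the coordinates of $\gamma_Z$ satisfy

$$E|\gamma_i\gamma_j|\le\tfrac2\pi\sqrt{C_{ii}C_{jj}}+\big(1-\tfrac2\pi\big)|C_{ij}|.$$

Summation gives the upper bound, and a random signed coordinate vector attains it.

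*Example 3.* For $2\le p<\infty$ one has $\tau_2(L_p)\le\sqrt p$. Hence $\mathcal R_L\le3(\sqrt p+2)^2\mathcal R$ on every $L_p$-ball, for arbitrary operators and with no dependence on the dimension.

## 3. Proof of theorems

### 3.1. Linear risks and theorem 1

The first part of the following lemma is the familiar duality between linear estimators and Gaussian *a priori* measures; compare [5, 6].

In the setting (2.3), take $x_1,\ldots,x_k$ with $\sum|x_i|_X^2\le1$. Put $U\theta=\sum\theta_ix_i$ for $\theta\in R^k$, and

$$J=(AU)^*AU,\qquad r(U)=\operatorname{tr}\big[HU(I+J)^{-1}(HU)^*\big].$$

Thus $r(U)$ is the Bayes risk when $z=U\theta$ and $\theta$ is standard Gaussian.

*Lemma 1.* We have $\mathcal R_L=\sup_Ur(U)$. Suppose in addition that $X$ is continuously embedded in a separable Hilbert space on which $A$ and $H$ are bounded. If $z$ is a random element of the unit ball of $X$, with second moment operator $\Sigma$ in that Hilbert space, then

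$$\mathcal R_L\ge E\|Hz\|^2-\|H\|^2\,\|\Sigma\|\,E\|Az\|^2. \tag{3.1}$$

*Proof.* The risk of $Ky$ at $z$ is $\|K\|_{HS}^2+\|(H-KA)z\|^2$. Average it over a finitely supported probability measure $\pi$ on the ball. The result is affine in $\pi$, and convex and weakly lower semicontinuous in $K$. Comparison with $K=0$ restricts all minimizations to one weakly compact Hilbert–Schmidt ball. The minimax theorem [11] therefore permits us to interchange $\inf_K$ and $\sup_\pi$.

If $\pi$ has masses $\pi_i$ at $z_i$, the average risk of $Ky$ equals its average for $z=U\theta$, where $x_i=\sqrt{\pi_i}z_i$. For this Gaussian measure the Bayes estimator is linear, so the minimum is $r(U)$. Every $U$ arises in this way, up to adding a zero vector.

For (3.1), the average risk of $Ky$ is at least

$$E\|Hz\|^2-2\langle K,H\Sigma A^*\rangle_{HS}+\|K\|_{HS}^2\ge E\|Hz\|^2-\|H\Sigma A^*\|_{HS}^2 .$$

The subtracted term is at most $\|H\|^2\|\Sigma\|\,\|\Sigma^{1/2}A^*\|_{HS}^2$, and $\|\Sigma^{1/2}A^*\|_{HS}^2=E\|Az\|^2$. □

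*Proof of theorem 1.* Apply lemma 1 to the ball $Q_{T_0}$, with $Hz$ the restriction of $f*z$ to $(-T_0,T_0)$. Then $2T_0R_L(T_0)=\sup r(U)$. Fix $U$, with $x_i=\sqrt{\pi_i}z_i$ and $z_i\in Q_{T_0}$, and fix $s>\tau_p$. Put

$$\zeta=U\theta/s,\qquad \chi(\theta)=\frac1{2T_0}\int|\zeta(t)|_X^p\,dt .$$

For each $t$, the Gaussian vector $(U\theta)(t)$ has the covariance of the vector equal to $\pm z_i(t)$ with probabilities $\pi_i/2$. Hence (2.1) gives $E\chi\le(\tau_p/s)^p<1$.

The Bayes risk for the signal $\zeta$ is

$$s^{-2}\operatorname{tr}\big[HU(I+J/s^2)^{-1}(HU)^*\big]\ge s^{-2}r(U).$$

Put $r_\rho=\inf_{\hat u}E\,1\{\|\theta\|\le\rho\}\|\hat u-H\zeta\|^2$. Conditionally on $y$, this minimum increases to the posterior variance as $\rho\to\infty$. By monotone convergence, $r_\rho$ tends to the Bayes risk.

Place $N=\lfloor T/T_0\rfloor$ independent copies of $\zeta$, with parameters $\theta^{(l)}$, on adjacent blocks of length $2T_0$ starting at $-T$. In the discrete scheme all these shifts are multiples of $\Delta$. The resulting signal belongs to $Q_T$ on each of the events

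$$D_l=\Big\{\|\theta^{(l)}\|\le\rho,\quad \sum_{i\ne l}\chi(\theta^{(i)})\le N-\max_{\|\theta\|\le\rho}\chi(\theta)\Big\}.$$

By the law of large numbers, the second condition has probability $1-o(1)$ as $T\to\infty$.

Condition on all blocks except the $l$th, and subtract their contributions from $y$ and $u$. What remains on the $l$th block is a translate of the problem on $(-T_0,T_0)$. Thus, for every estimator, the expectation of $1_{D_l}$ times the loss on that block is at least $(1-o(1))r_\rho$. Summing over $l$ gives

$$2T\,R(T)\ge N(1-o(1))r_\rho .$$

Let $T\to\infty$, then $\rho\to\infty$ and $s\downarrow\tau_p$, and take the supremum over $U$. □

### 3.2. A nonlinear estimator

Theorem 2 rests on lemmas 2 and 3. Let $Z$ be a bounded, centred, random $m\times\nu$ matrix such that

$$E(Z\alpha)(Z\beta)^{\mathsf T}=\langle\alpha,\beta\rangle\Sigma_0\quad(\alpha,\beta\in R^\nu),\qquad\operatorname{tr}\Sigma_0=1. \tag{3.2}$$

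Let $\gamma\sim N(0,\Sigma_0)$, and fix $0<c<[\gamma]_p$. Write $[\cdot]_{p'}^*$ for the $L_{p'}$-norm formed with the dual norm of $X$, where $1/p+1/p'=1$. There is a smooth, compactly supported, odd map $\varphi:R^m\to R^m$ such that

$$E\langle\gamma,\varphi(\gamma)\rangle=c,\qquad[\varphi(\gamma)]^*_{p'}<1 .$$

To obtain it, take an almost norming function for $\gamma$ with bounded support, approximate it by a smooth one, pass to the odd part and rescale.

Until the end of section 3.3, $C$ denotes constants that depend only on $X$, $c$ and $\varphi$.

Let $Z_1,\ldots,Z_k$ be independent copies of $Z$, and let $d=k\nu$. For $\beta=(\beta_1,\ldots,\beta_k)\in R^d$ put

$$S\beta=\sum_jZ_j\beta_j,\qquad\varphi_\beta=\varphi(S\beta).$$

By (3.2), $S$ is an isometry of $R^d$ into $L_2$. Call a unit vector *$\mu$-flat* if all its coordinates have absolute value at most $\mu$.

*Lemma 2.* For every $0<\delta<1$ there is $\mu>0$, independent of $k$, such that, for all unit $\alpha$ and all $\mu$-flat $\beta,\beta'$,

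$$[\varphi_\beta]_{p'}^*<1,\qquad|\langle S\alpha,\varphi_\beta\rangle-c\langle\alpha,\beta\rangle|<\delta, \tag{3.3}$$

$$|\langle\varphi_\beta,\varphi_{\beta'}\rangle|<\delta^2/2\qquad\text{if }\beta\perp\beta'. \tag{3.4}$$

*Proof.* Let $\mu\to0$, with $k$, $\beta$ and $\beta'$ varying arbitrarily. By Lindeberg's theorem, $S\beta$ converges in law to $\gamma$. If $\beta\perp\beta'$, the pair $(S\beta,S\beta')$ converges to two independent copies of $\gamma$. Since $\varphi$ is bounded, continuous and odd, this proves (3.4) and the first inequality of (3.3).

For the remaining inequality, expand $\varphi$ about $S\beta-Z_j\beta_j$, which is independent of $Z_j$. The constant term has mean zero, and (3.2) gives

$$E\langle Z_j\alpha_j,\varphi(S\beta)\rangle=\langle\alpha_j,\beta_j\rangle\operatorname{tr}\big[\Sigma_0E\varphi'(S\beta-Z_j\beta_j)\big]+O(\|\alpha_j\|\|\beta_j\|^2).$$

Uniformly in $j$, the trace tends to $\operatorname{tr}[\Sigma_0E\varphi'(\gamma)]$, which equals $c$ by Gaussian integration by parts. Now sum over $j$, using $\sum\|\alpha_j\|\|\beta_j\|\le1$ and $\|\beta_j\|\le\mu\sqrt\nu$. □

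For given $\delta$ and $\mu$, call a linear isometry $S:R^d\to L_2((0,1);R^m)$ *admissible* if it satisfies (3.3) and (3.4).

The set $\{\varphi_\beta:\|\beta\|=1\}$ is compact in $L_2$. It therefore lies within distance $\delta$ of some finite-dimensional subspace $\mathcal E$ containing the range of $S$. Take any such $\mathcal E$ and decompose a function $z$ on $(0,1)$ as

$$z=S\alpha+z_0+z_1,\qquad\alpha=S^*z,\quad z_0\in\mathcal E\ominus SR^d,\quad z_1\perp\mathcal E .$$

Suppose that we observe

$$y=\alpha+\sigma\xi,\qquad y_0=z_0+\sigma_0\xi_0,\qquad\sigma^2=\frac Md,\quad\sigma_0^2=\frac{\delta^2}{\dim\mathcal E}, \tag{3.5}$$

where $\xi$ and $\xi_0$ are independent standard Gaussian vectors in the corresponding spaces.

*Lemma 3.* Fix $\delta$, $\mu$ and $M$. For all sufficiently large $d$, every admissible $S$ and every $\mathcal E$ as above, there is an estimator $\hat\alpha(y,y_0)$ such that

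$$E\|\hat\alpha-\alpha\|^2\le(c^{-2}+C\delta)[z]_p^2+C\delta\qquad\text{for all }z\in L_p. \tag{3.6}$$

*Proof.* Round $y_0$ to a point $\tilde z$ of a fixed countable $\delta$-net. Then $E\|\tilde z-z_0\|^2\le4\delta^2$, and all choices that depend only on $\tilde z$ are measurable.

Choose mutually orthogonal $\mu$-flat vectors $e_1,e_2,\ldots$ satisfying

$$|\langle\tilde z,\varphi_{e_i}\rangle|>\delta\|\tilde z\|,$$

for as long as this is possible. If $r\ge1$ vectors are chosen, then for suitable signs (3.4) gives

$$r^2\delta^2\le\Big\|\sum_{i\le r}\pm\varphi_{e_i}\Big\|^2\le Cr+r^2\delta^2/2 .$$

Hence the procedure stops with $r\le C/\delta^2$.

Let $\beta$ be $\mu$-flat and orthogonal to $e_1,\ldots,e_r$. Then $|\langle\tilde z,\varphi_\beta\rangle|\le\delta\|\tilde z\|$ by maximality, and $|\langle z_1,\varphi_\beta\rangle|\le\delta\|z_1\|$ by the choice of $\mathcal E$. Hölder's inequality and (3.3) give $\langle z,\varphi_\beta\rangle\le[z]_p$. Inserting the decomposition of $z$ and using (3.3) again, we obtain

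$$\langle\alpha,\beta\rangle\le\rho:=c^{-1}\big([z]_p+3\delta\|z\|+C\|\tilde z-z_0\|\big). \tag{3.7}$$

Let $P$ be the orthogonal projection onto $\{e_1,\ldots,e_r\}^\perp$. Let $\Pi$ be the nearest-point projection onto the convex set

$$\mathcal C=\{\beta\in PR^d:\ \|\beta\|_\infty\le\delta\mu/2\}.$$

Define $\hat\alpha=y-\Pi y$. For $r=0$ this is ordinary soft thresholding. Put $v=\Pi y-\sigma P\xi$. Then

$$\hat\alpha-\alpha=\sigma(I-P)\xi-v,$$

and the two terms are orthogonal. Since $P$ is independent of $\xi$, the first term has mean square at most $CM/(\delta^2d)$. This tends to zero as $d\to\infty$.

Suppose first that $\sigma P\xi\in\mathcal C$. The projection inequality $\langle y-\Pi y,\sigma P\xi-\Pi y\rangle\le0$ becomes

$$\|v\|^2\le\langle\alpha,v\rangle .$$

Also $\|v\|_\infty\le\delta\mu$. If $\|v\|\ge\delta$, the vector $v/\|v\|$ is $\mu$-flat and orthogonal to the $e_i$, so (3.7) gives $\|v\|\le\rho$. In either case $\|v\|^2\le\rho^2+\delta^2$.

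The event $\sigma P\xi\notin\mathcal C$ has probability at most $2d\exp\{-\delta^2\mu^2d/(8M)\}$. On it we use $\|v\|\le\|\alpha\|+2\sigma\|\xi\|$. Since $E(\sigma\|\xi\|)^4\le3M^2$, this event contributes $o(1)(1+\|\alpha\|^2)$ to the risk.

Finally, $\|\alpha\|\le\|z\|\le C[z]_p$, because $p\ge2$. Therefore $E\rho^2\le(c^{-2}+C\delta)[z]_p^2+C\delta$, and (3.6) follows. □

### 3.3. Theorem 2 and the corollary

*Proof of theorem 2(b).* By a change of time scale, take $\Delta=1$. Choose a symmetric, finitely valued $Z$ with $E\|Z\|^2=1$, and a number $c<[\gamma_Z]_p$, such that

$$c^2\kappa^2>\lambda,\qquad\kappa=1/[Z]_p .$$

Then (3.2) holds with $\nu=1$. Fix a small $\delta$, take $\mu$ from lemma 2, and put $M=\kappa^4/\delta$. Take $d=k$ large enough for lemma 3. Realize $Z_1,\ldots,Z_k$ as independent step functions on $(0,1)$, extended by zero. The isometry $S$ is then admissible.

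Let $w$ be a smooth probability density supported in $(-1/2,1/2)$, with $\|w*Z_j-Z_j\|\le\delta$ for all $j$. Take $f=wI$. Convolution with $w$ is a compact operator from $L_2(0,1)$ to $L_2(R)$. We can therefore choose $\mathcal E$, spanned by step functions, so that in addition

$$\|w*z_1\|\le\delta\|z_1\|\qquad\text{for }z_1\perp\mathcal E. \tag{3.8}$$

Complete $Z_1,\ldots,Z_k$ to an orthonormal basis of $\mathcal E$. Let the rows of $g(t)$ be $\sigma^{-1}Z_j(1-t)^{\mathsf T}$, together with $\sigma_0^{-1}e(1-t)^{\mathsf T}$ for the remaining basis elements $e$. Then the sample $y_{i+1}$ is exactly the observation (3.5) for the block $z^{(i)}(x)=z(i+x)$, $0<x<1$.

Estimate each block in $(-T,T)$ by $S\hat\alpha+y_0$, and convolve the resulting function with $w$. Convolution with $w$ is a contraction, and each point lies in the supports of at most two convolved blocks. By (3.8), the components $z_1$ therefore cause an error of norm at most $\sqrt2\,\delta\|z\|$. The noise in $y_0$ has mean square at most $\delta^2$ on each block. Since $\sum_i[z^{(i)}]_p^2\le2T$, lemma 3 yields

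$$R(T)\le c^{-2}+C\delta .$$

For the linear risk, let the signal on each block be $\pm\kappa Z_j$, with the sign and the index chosen uniformly and independently. This signal belongs to $Q_T$. In (3.1) we have $\|H\|\le1$ and

$$\|\Sigma\|=\kappa^2/k,\qquad\|Az\|^2=2T\kappa^2/\sigma^2,\qquad\|Hz\|\ge(1-2\delta)\kappa\sqrt{2T}.$$

Hence $R_L(T)\ge(1-2\delta)^2\kappa^2-\delta$. For small $\delta$ these two bounds give (2.2). □

*Proof of theorem 2(a).* We may assume that $|\cdot|_X$ is the absolute value. Independence will now come from lacunarity, as in the classical central limit theorem for trigonometric series [12]. Capital letters $G,F,W$ denote Fourier transforms with kernel $e^{-2\pi i\omega t}$.

*Choice of the kernels.* Let $\gamma$ be standard normal. Fix $c$ with $\lambda<c^2<[\gamma]_p^2$, and the corresponding $\varphi$. Fix an even Schwartz function $w\ge0$ with $\int w=1$ and $\operatorname{supp}W\subseteq[-1/4,1/4]$.

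Given a small $\delta$, choose a real trigonometric polynomial $\psi$ of period 1 and degree $n$ such that

$$|\psi|\le1,\qquad\int_0^1\psi=0,\qquad\int_0^1\psi^2\ge1-\delta .$$

A Fejér mean of a square wave will do. Choose $0<\eta\le1/(4n)$ such that $W\ge1-\delta$ on $[-n\eta,n\eta]$. Put $\nu=2n$ and $M=\nu\|w\|^2/(2\eta\delta)$.

For $x$ uniform on $(0,1)$, the row vector

$$Z(x)=\big(\sqrt2\cos2\pi lx,\ \sqrt2\sin2\pi lx\big)_{l=1}^n$$

satisfies (3.2) with $\Sigma_0=1$. Take $\mu$ from lemma 2, and take $k$ so large that lemma 3 applies with $d=k\nu$. For an integer $q>n$ define

$$(S\beta)(x)=\sum_{j=1}^kZ(q^jx)\beta_j .$$

This is an isometry onto the real trigonometric polynomials with frequencies in

$$\Omega=\{lq^j:\ 1\le|l|\le n,\ 1\le j\le k\}.$$

As $q\to\infty$, the law of $(qx,\ldots,q^kx)$ modulo 1 converges to the uniform law on the torus, because each non-trivial Fourier coefficient is eventually zero. The integrands in (3.3) and (3.4) form compact families of continuous functions on the torus, and the inequalities are strict. Hence $S$ is admissible for large $q$. Fix such a $q$, and let $\mathcal E$ consist of all real trigonometric polynomials of degree at most $n_1$, with $n_1$ sufficiently large.

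Let $G$ be an even, positive Schwartz function such that, for integers $|l|\le n_1$ and for $|\omega-l|\le1/4$,

$$G(\omega)=\begin{cases}\|w\|/\sigma,&l\in\Omega,\\ \|w\|/\sigma_0,&l\notin\Omega.\end{cases}$$

Put $F(\omega)=\sum_{l\in\Omega}W(\omega-l)$. Then $|F|\le1$.

*The unrestricted risk.* For $z\in Q_T$ and real $t$, define a function on $(0,1)$ by

$$z_t(x)=\sum_{j\in\mathbb Z}w(t-x-j)\,z(x+j).$$

By Poisson's formula the weights sum to 1. Jensen's inequality gives

$$[z_t]_p^p\le(w*|z|^p)(t),\qquad\|z_t\|^2\le(w*z^2)(t). \tag{3.9}$$

For $p=\infty$ the first inequality is replaced by $[z_t]_\infty\le1$. The $l$th Fourier coefficient of $z_t$ is

$$c_l(t)=\int w(t-s)e^{-2\pi ils}z(s)\,ds,$$

and the target is $u(t)=\sum_{l\in\Omega}c_l(t)e^{2\pi ilt}$.

For fixed $t$, the functions $w(t-s)e^{2\pi ils}$ of $s$ have norm $\|w\|$ and disjoint spectra. For $|l|\le n_1$ the function $G$ is constant on each of these spectra. Consequently the statistics

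$$G(l)^{-1}\int w(t-s)e^{-2\pi ils}y(s)\,ds,\qquad|l|\le n_1,$$

written in the real trigonometric basis, have exactly the distribution (3.5) for the function $z_t$.

Put $T'=T+\sqrt T$. For $|t|\le T'$, lemma 3 provides estimates $\hat c_l(t)$, $l\in\Omega$. Put $\hat c_l(t)=0$ for $|t|>T'$. Let $L$ be the orthogonal projection onto functions with spectrum in $[-1/4,1/4]$, and define

$$\hat u(t)=\sum_{l\in\Omega}(L\hat c_l)(t)\,e^{2\pi ilt}.$$

We have $Lc_l=c_l$, and the summands have disjoint spectra. Therefore

$$E\|\hat u-u\|^2\le\sum_{l\in\Omega}E\|\hat c_l-c_l\|^2\le\int_{-T'}^{T'}\big((c^{-2}+C\delta)[z_t]_p^2+C\delta\big)dt+\int_{|t|>T'}\|z_t\|^2dt .$$

By (3.9) and Hölder's inequality, $\int_{-T'}^{T'}[z_t]_p^2\,dt\le2T'$. The last integral is at most $2T\int_{|s|>\sqrt T}w=o(T)$. Hence

$$\limsup_{T\to\infty}R(T)\le c^{-2}+C\delta. \tag{3.10}$$

*The linear risk.* Let $j$, $\omega_0$ and $x$ be independent and uniform on $\{1,\ldots,k\}$, $(-\eta,\eta)$ and $(0,1)$ respectively. The process

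$$\zeta(t)=\psi\big((q^j+\omega_0)t+x\big)$$

is stationary and bounded by 1. If $\psi_l$ are the Fourier coefficients of $\psi$, its spectral density is

$$V(\omega)=\frac1k\sum_{j=1}^k\sum_{1\le|l|\le n}\frac{|\psi_l|^2}{2|l|\eta}\,1\{|\omega-lq^j|<|l|\eta\}.$$

These intervals are disjoint, so $V\le1/(2k\eta)$. Also $1-\delta\le\int V\le1$. On the support of $V$ we have $F\ge1-\delta$ and $G=\|w\|/\sigma$.

Apply (3.1) to $z=\zeta1_{(-T,T)}\in Q_T$, for which $\|\Sigma\|\le\sup V$. Since $g$ is integrable and $\zeta$ is bounded,

$$\|g*z-(g*\zeta)1_{(-T,T)}\|^2=o(T)$$

uniformly over realizations. The same holds for $f$. Thus

$$\liminf_{T\to\infty}R_L(T)\ge\int F^2V-\sup V\int G^2V\ge(1-\delta)^3-\frac{\|w\|^2}{2k\eta\sigma^2}=(1-\delta)^3-\delta .$$

The constant $C$ in (3.10) does not depend on $\delta$, and $c^2>\lambda$. For small $\delta$ we obtain (2.2). □

*Proof of the corollary.* By theorems 1 and 2(b), it suffices to decide when $\tau_p(X)=1$. This is so for $p=2$ and an inner-product norm. For $p>2$, example 1 applied to a line in $X$ gives $\tau_p>1$.

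Suppose that $\tau_2=1$, and put $N(s)=|x\cos s+x'\sin s|_X^2$. The type inequality for a rotated pair gives

$$N(s)+N(s+\pi/2)\ge2\bar N,$$

where $\bar N$ is the mean of $N$ over a period. The two sides have equal means, so equality holds for all $s$. Comparing $s=0$ with $s=\pi/4$ gives the parallelogram law. □

### 3.4. Theorem 3

*Proof of theorem 3(a).* Take $U$ as in lemma 1. Put $s=\tau_2(X)+2$ and $q(\theta)=(s-|U\theta|_X)_+$. The function $q$ is 1-Lipschitz. For standard Gaussian $\theta$ we have $Eq\ge2$, so $Eq^2\ge4$.

Give $\theta$ the density proportional to $q(\theta)^2e^{-\|\theta\|^2/2}$. Then $z=U\theta/s$ lies in the unit ball. For a unit vector $e$ put $\theta_e=\langle\theta,e\rangle$. By Gaussian integration by parts, the Fisher information of this density in the direction $e$ is

$$\frac{E(2\partial_eq-\theta_eq)^2}{Eq^2}=\frac{4E(\partial_eq)^2+2Eq^2-E\theta_e^2q^2}{Eq^2}\le3,$$

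where the expectations are standard Gaussian. The Fisher information of the observation is $J/s^2$.

The van Trees inequality [13] states that the mean square error matrix of any estimator of $\theta$ dominates the inverse of the sum of these two information matrices. That inverse dominates $\frac13(I+J)^{-1}$. An estimator of $Hz$ may be projected onto the range of $HU$, so $\mathcal R\ge r(U)/(3s^2)$. Lemma 1 completes the proof. □

The converse rests on lemmas 4 and 5.

*Lemma 4.* If $Y$ is a finite-dimensional subspace of $X$, then $\Lambda(Y)\le9\Lambda(X)$.

*Proof.* Choose finitely many norm-one functionals on $X$ whose maximum on each $w\in Y$ is at least $\frac45|w|_X$. Let $X_1$ be the quotient of $X$ by their common kernel. Identify $Y$ with its image, and write $X_1=Y\oplus Y'$, with some Euclidean structure on $Y'$. Denote the image of $z\in X$ by $(w,w')$.

Given a problem $(A,H)$ on $Y$, consider the following problem on $X$: observe $Aw+\xi$ and $w'+\eta\xi'$, and estimate $Hw$. For $z\in Y$ the second observation is independent pure noise. Hence the linear minimax risk is at least that of the problem on $Y$.

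Choose measurably a point $(\tilde w,\tilde w')$ of the unit ball of $X_1$ with $\tilde w'$ nearest to the second observation. Then $\|\tilde w'-w'\|\le2\eta\|\xi'\|$, and so

$$|w-\tilde w|_X\le\tfrac54\big(2+O(\eta\|\xi'\|)\big).$$

As $\eta\to0$, this is at most 3 with probability tending to 1, uniformly in $z$.

Subtract $A\tilde w$ from the first observation, apply a bounded, nearly minimax estimator for the ball of radius 3 in $Y$, and add $H\tilde w$. The minimax risk on that ball is at most 9 times the risk on the unit ball, by scaling and monotonicity in the noise level. Letting $\eta\to0$ proves the lemma. □

The next lemma uses the freedom to choose the target separately from the observation, the same freedom that the kernel $h$ provides in [1].

*Lemma 5.* Let $Y$ be finite-dimensional. If $x_1,\ldots,x_k\in Y$ satisfy $\sum|x_i|_Y^2\le1$, and $v_1,\ldots,v_k\in Y^*$, then

$$\sum v_i(x_i)\le2\Lambda(Y)\,E\Big|\sum\theta_iv_i\Big|_{Y^*}. \tag{3.11}$$

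*Proof.* Define $v:Y\to R^k$ by $vz=(v_i(z))_i$. Let $s_j$ be the singular values of $vU$. Then $\sum s_j\ge\operatorname{tr}(vU)=\sum v_i(x_i)$. For $\eta>0$ put

$$D=\big(vU(vU)^*+\eta^2I\big)^{1/2},\qquad A=D^{-1}v,\qquad H=D^{-1/2}v .$$

The eigenvalues of $D$ are $d_j=(s_j^2+\eta^2)^{1/2}$. Computing in its eigenbasis, we get

$$\mathcal R_L\ge r(U)=\sum_j\frac{s_j^2d_j}{s_j^2+d_j^2}\longrightarrow\frac12\sum_js_j\qquad(\eta\to0).$$

On the other hand, $D^{1/2}y=Hz+D^{1/2}\xi$. Project this vector onto the image of the unit ball under $H$, and write the projection as $H\hat z$. The projection inequality gives

$$\|H\hat z-Hz\|^2\le\langle D^{1/2}\xi,H(\hat z-z)\rangle=\langle\xi,v\hat z\rangle-\langle\xi,vz\rangle .$$

Taking expectations, we obtain $\mathcal R\le E|\sum\xi_iv_i|_{Y^*}$. Now use $\mathcal R_L\le\Lambda(Y)\mathcal R$ and let $\eta\to0$. □

*Proof of theorem 3(b) and (c).* Let $K(X)$ be the Gaussian $K$-convexity constant. It is the supremum over $k$ of the norms of the projections $\phi\mapsto\sum_{i\le k}\theta_iE(\theta_i\phi)$ in $L_2(X)$. It does not increase on passing to a subspace, and $K(Y^*)=K(Y)$. We use three published results.

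1. If $X$ contains no 2-isomorphic copy of $\ell_1^n$, then $K(X)$ is bounded by a finite number that depends only on $n$ (Pisier [14]; see [15, chapter 2] for the Gaussian formulation).
2. If $\dim X=n$, then $K(X)\le C\ln(n+1)$ [15, chapter 2].
3. If $X$ is finite-dimensional, $v=(v_i):X\to R^k$ and $l\ge1$, there is a subspace of codimension less than $l$ on which the norm of $v$ is at most $Cl^{-1/2}(E|\sum\theta_iv_i|_{X^*}^2)^{1/2}$ (Pajor and Tomczak-Jaegermann [16]).

Here and below $C$ denotes absolute constants.

Suppose that $\Lambda(X)<\infty$, and that a subspace $Y$ has a basis $e_1,\ldots,e_n$ with

$$\tfrac12\sum|\alpha_i|\le\Big|\sum\alpha_ie_i\Big|_X\le\sum|\alpha_i| .$$

Apply (3.11) with $x_i=e_i/\sqrt n$ and the dual basis $v_i$. Together with lemma 4 this gives

$$\sqrt n\le36\,\Lambda(X)\sqrt{2\ln(2n)} .$$

Thus $n$ is bounded in terms of $\Lambda(X)$. By result 1, so is $K(X)$.

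We next use the duality argument of Figiel and Tomczak-Jaegermann [17]. Let $Y$ be a finite-dimensional subspace, let $x_i\in Y$ satisfy $\sum|x_i|_X^2\le1$, and put $t=(E|U\theta|_X^2)^{1/2}$. Choose $\phi$ of norm 1 in $L_2(Y^*)$ with $E\langle\phi,U\theta\rangle=t$, and put $v_i=E(\theta_i\phi)$. Then

$$\sum v_i(x_i)=t,\qquad\Big(E\Big|\sum\theta_iv_i\Big|_{Y^*}^2\Big)^{1/2}\le K(X). \tag{3.12}$$

Lemmas 4 and 5 now give $\tau_2(X)\le18K(X)\Lambda(X)$. This proves (b).

Part (c) follows the classical comparison of linear and Gelfand widths. Use (3.12) with $Y=X$. The matrix $vU$ has at most $n$ non-zero singular values $s_1\ge s_2\ge\cdots$, and their sum is at least $t$. Hence $js_j\ge t/(1+\ln n)$ for some $j$.

Put $l=\lceil j/2\rceil$, and let $X_0$ be the subspace given by result 3. Take $H=v$ and $A=A_0/\eta$, where $A_0$ maps $X$ onto a Euclidean space and has kernel $X_0$. The rank of $J$ is less than $l$, and $(I+J)^{-1}$ dominates the projection onto $\ker J$. Therefore

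$$\mathcal R_L\ge r(U)\ge\sum_{i\ge l}s_i^2\ge js_j^2/2 .$$

Let $\hat z$ minimize $\|y-A\hat z\|$ over the unit ball. Then $|\hat z-z|_X\le2$, and the distance from $\hat z-z$ to $X_0$ is $O(\eta\|\xi\|)$. The estimator $v\hat z$ shows that

$$\limsup_{\eta\to0}\mathcal R\le CK(X)^2/j .$$

Consequently $\Lambda(X)\ge t^2/\big(CK(X)^2(1+\ln n)^2\big)$. Take the supremum over $U$ and apply result 2. □

## 4. Discussion

Among the constraints (1.3), the conclusion of [1] holds for all kernels only when the *a priori* set is an ellipsoid. The Gaussian method of proof reaches further. In the two settings of theorem 2 it gives the exact worst-case efficiency of linear filtering. Theorem 3 shows that it succeeds, up to a constant, on every Banach ball where linear estimators are uniformly near-optimal.

The limit $T\to\infty$ is listed in [1] among the drawbacks of the model. Here it is what makes the constant exact, since it turns a constraint on every signal into a constraint on an expectation. Theorem 3(a) removes the limit at the cost of an absolute factor.

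Several questions remain. The extremal kernels of theorem 2(a) have many widely separated bands, and we do not compute $\Psi$ for an individual kernel, such as one with power-law decay. For vector signals in the continuous scheme we prove the upper bound $\tau_p(X)^2$, but not its sharpness. The dimension-free bound in theorem 3(b) passes through Pisier's theorem, and we do not show that it is polynomial. Finally, lemma 5 uses the noise in an essential way, so it does not settle the converse of Maurey's theorem.
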